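# Order-m Frontiers and the Curse of Dimensionality: a Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-m efficiency score of Cazals, Florens and Simar can be estimated at the rate $n^{-1/2}$ at any fixed interior point, in any dimension. We show that no estimator keeps this rate uniformly for the mean score once there are $q\ge3$ outputs.

We fix $m$, take inputs bounded away from zero and infinity, and assume no smoothness. Suppose that the output density lies between known bounds $0<a<b$, with $b>1$, on an unknown convex free disposal subset of the unit cube. For $q\ge3$, the minimax risk for the mean score is, up to a power of $\log n$,

$$n^{-1/q}\exp(-\kappa\sqrt{\log n}),\qquad \kappa=\frac2q\left[(q-1)\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\right]^{1/2}.$$

The average of the usual empirical scores does not attain this rate. For $q\le2$, the rate $n^{-1/2}$ is attainable.

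For $q\ge3$ we also obtain three exact rates. If the output density is only bounded above, the rate is $n^{-1/q}$, both for the mean and for the average error of the individual scores. If outputs are known to be uniform on a cube cut by a diagonal hyperplane, the rate for the mean is $n^{-(m+1)/(mq+1)}$.

**Keywords:** order-m frontier, mean efficiency, minimax lower bound, polynomial approximation.

**JEL Classification:** C13, C14, D20.

## 1 Introduction

Efficiency analysis, in the tradition of Farrell (1957), compares each firm with the best that a technology allows. Firms turn inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$, and the feasible pairs form a production set $\Psi$. The input score of a firm is $\inf\{\theta\mid(\theta x,y)\in\Psi\}$. Its Free Disposal Hull (FDH) estimator reacts strongly to outliers and converges only at the rate $n^{-1/(p+q)}$ (Park, Simar and Weiner, 2000).

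Cazals, Florens and Simar (2002), henceforth CFS, compare the firm instead with $m$ independent firms that produce at least $y$. Their score is

$$\theta_m(x,y)=E\big[H(x;X_1,\dots,X_m)\mid Y_1\ge y,\dots,Y_m\ge y\big],\qquad H(x;x_1,\dots,x_m)=\min_{i\le m}\max_{j\le p}\frac{x_i^j}{x^j}.\tag{1.1}$$

They show that its empirical version $\hat\theta_{m,n}$ is $\sqrt n$-consistent at each fixed interior point. Order-m methods are therefore commonly said to escape the curse of dimensionality (see Daraio and Simar, 2007). Later theory covers parametric approximations (Florens and Simar, 2005) and orders that grow with $n$ (Daouia, Florens and Simar, 2012).

An applied study, however, typically scores all its firms and reports their average, which estimates

$$\mu=E\,\theta_m(X,Y).\tag{1.2}$$

For full frontiers, Kneip, Simar and Wilson (2015) showed that bias can dominate such averages. For order-m scores we know of no corresponding result, and of no lower bound valid for all estimators. One might expect no difficulty, since Appendix B of CFS states a functional limit theorem intended for transformations of the order-m frontier.

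We show that the $\sqrt n$ rate cannot be extended this far. When outputs trade off against each other, a share of order $n^{-1/q}$ of the sampled firms can have no other firm to be compared with. The question is whether their total contribution to $\mu$ can be recovered from the rest of the sample. For fixed $m$ and $q\ge3$, the answer is as follows, with $f$ the output density and the models defined in Section 2.

| Target | Model for the outputs | Minimax absolute error |
|---|---|---|
| $\mu$ | $f\le b$ | $n^{-1/q}$ |
| $\mu$ | $a\le f\le b$ on an unknown convex free disposal support | $n^{-1/q}e^{-\kappa\sqrt{\log n}}$, up to a power of $\log n$ |
| the $n$ scores, on average | either model above | $n^{-1/q}$ |
| $\mu$ | known uniform law on a cut cube | $n^{-(m+1)/(mq+1)}$ |

Thus the order-m approach removes the inputs from the exponent, but not the outputs.

Our methods have several sources. The order $n^{1-1/q}$ of the number of undominated points in a simplex is known (see Hwang and Tsai, 2010). Pairing polynomial estimators with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our Chebyshev weights follow Wu and Yang (2019). Aronow and Lopatto (2026) obtain a factor $e^{-C\sqrt{\log n}}$ in a lower bound for variance estimation by matching about $\sqrt{\log n}$ moments in sparse cells, and we use the same balance. The difficulty particular to (1.1) is that the comparison sets $\{Y\ge y\}$ overlap at all scales and have unknown volumes.

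Section 2 studies these sets. Section 3 proves the main lower bound and builds an estimator that nearly attains it. Section 4 examines the empirical scores. Section 5 treats known output distributions and smooth technologies, and Section 6 lists what remains open. The output orientation is covered in Appendix A.

## 2 The Mean Efficiency of Order m

Fix $m\ge1$, $M>1$ and $0<a<b$ with $b>1$. Inputs lie in $[1,M]^p$, so that $0\le H\le M$, and outputs lie in $[0,1]^q$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. Statements involving $n$ hold for all large $n$, and $L=\log n$.

We write $|\cdot|$ for volume, $\|\cdot\|$ for the total variation norm, and $\mathbf 1$ for a vector of ones. A set $D\subset[0,1]^q$ is called free disposal if it is compact and $0\le y'\le y\in D$ implies $y'\in D$.

It is convenient to allow finite measures $Q$ for $(X,Y)$. Let $S(y)=Q(Y\ge y)$, and let $\theta_Q$ be the score (1.1) computed from the normalized law of $X$ given $Y\ge y$.

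**Definition 2.1** *Put $J(Q)=\int\theta_Q\,dQ$. The mean efficiency of order $m$ of the law $Q/\|Q\|$ is $\mu=J(Q)/\|Q\|$.*

**Assumption 2.1** *The output marginal has a density $f\le b$.*

**Assumption 2.2** *For some free disposal set $D$, $f\ge a$ on $D$ and $f=0$ outside $D$.*

Let $\mathcal P_b$ be the class of probability laws satisfying Assumption 2.1. Let $\mathcal P_{a,b}$ be the subclass that also satisfies Assumption 2.2 with some convex $D$. Neither class restricts the law of $X$ given $Y$.

**Lemma 2.1** *Under Assumption 2.1, for all $t>0$ and any fixed $\gamma>1/q$,*

$$Q(S(Y)\le t)\le Ct^{1/q},\qquad \int\min\{1,(t/S)^\gamma\}\,dQ\le Ct^{1/q}.\tag{2.1}$$

**Proof:** We use a classical chain argument, and may assume $t\le1$. Cut the cube into $k^q$ equal cubes, with $k=\lceil t^{-1/q}\rceil$. They form at most $qk^{q-1}$ chains in the direction $\mathbf 1$.

In each chain take the lowest cube that meets $\{S\le t\}$, say at $y$. Its mass is at most $bt$. The higher cubes of the chain lie in $\{y'\ge y\}$, so their total mass is at most $t$. Summing over chains gives the first bound. The second follows by summing over the sets $\{2^{i}t<S\le2^{i+1}t\}$. ■

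In particular $S(Y)>0$ almost everywhere, so $J(Q)$ is well defined.

For a free disposal set $D$, put $V(y)=|D\cap\{y'\ge y\}|$. Under both assumptions $aV\le S\le bV$, so (2.1) also holds with $V$ in place of $S$. Let $\ell(t)=1+\log(1/t)$.

**Lemma 2.2** *For $z\in D$ and $0<t\le1$,*

$$\int_{0\le y\le z}\frac{dy}{\max\{V(y),t\}}\le\ell(t)^q.$$

**Proof:** The box $[y,z]$ lies in $D$, so $V(y)\ge\prod_j(z^j-y^j)$. All factors are at most one, and hence $\max\{V(y),t\}\ge\prod_j\max\{z^j-y^j,t\}$. Integrate each coordinate separately. ■

**Lemma 2.3** *Let $Q$ satisfy both assumptions. Let $Q'$ satisfy Assumption 2.1 and have its outputs in $D$. If $\|Q-Q'\|\le\varepsilon\le1$, then*

$$|J(Q)-J(Q')|\le C\varepsilon\,\ell(\varepsilon)^q.$$

**Proof:** The left side is at most $M\varepsilon+\int|\theta_Q-\theta_{Q'}|\,dQ'$. The set $\{V\le\varepsilon^q\}$ contributes at most $C\varepsilon$, by Lemma 2.1 applied to Lebesgue measure on $D$.

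Elsewhere, the two conditional laws given $Y\ge y$ differ in norm by at most $2|Q-Q'|(Y\ge y)/(aV(y))$. The scores differ by at most $mM$ times this quantity. Now apply Fubini's theorem and Lemma 2.2 with $t=\varepsilon^q$. ■

Our lower bounds all use the following technology.

**Example 2.1** Fix $f_0$ with $\max\{a,1\}<f_0<b$. Choose $\sigma\in(0,q)$ so that the cut cube

$$D_0=\Big\{y\in[0,1]^q\ \Big|\ \sum_iy^i\le\sigma\Big\}$$

has volume $1/f_0$, and fix $\sigma'\in(\sigma/q,1)$.

For small $h$, choose $K\asymp h^{-(q-1)}$ points $z_j$ in a small fixed neighborhood of $(\sigma/q)\mathbf 1$. Take them with coordinate sum $\sigma-h$ and at mutual sup-distance at least $2h$. The *cells*

$$\Delta_j=\{y\in D_0\mid y\ge z_j\}$$

are disjoint simplices in $(0,\sigma')^q$. Each has volume $|\Delta|=h^q/q!$, so $K|\Delta|\asymp h$. A firm in $\Delta_j$ is compared only with firms in $\Delta_j$.

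Fix $1<\rho\le\min\{M,2\}$. Firms of type 1 use the inputs $\mathbf 1$, and firms of type 0 use $\rho\mathbf 1$. Suppose a share $t$ of the firms with $Y\ge y$ are of type 1. Then a firm of type $i$ producing $y$ has score $A_i(t)$, where

$$A_1(t)=1+(\rho-1)(1-t)^m,\qquad A_0(t)=A_1(t)/\rho.\tag{2.2}$$

## 3 Nonparametric Estimation

For a class $\mathcal P$, let

$$R_n(\mathcal P)=\inf_{\tilde\mu}\sup_{P\in\mathcal P}E|\tilde\mu-\mu(P)|,$$

where $\tilde\mu$ ranges over all estimators based on $n$ i.i.d. firms. Define

$$\tau=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad\kappa=\frac2q\sqrt{(q-1)\tau},\qquad\delta_n=n^{-1/q}e^{-\kappa\sqrt L}.$$

Note that $\cosh\tau=(b+a)/(b-a)$. For $q\ge2$ put $u=\sqrt{(q-1)\tau L}$ and $k_0=u/(q\tau)$. Then

$$k_0u=(1-1/q)L,\qquad\tau k_0=u/q,\qquad\delta_n=n^{-1/q}e^{-2u/q}.\tag{3.1}$$

### 3.1 The lower bound

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that, under two priors on $\mathcal P$, the parameter $\mu$ lies within $o_P(\delta)$ of two values that are at least $\delta$ apart. If the two mixture laws of the sample are at total variation distance at most $1/2$, then $R_n(\mathcal P)\ge c\delta$.

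**Lemma 3.1** *Let $r\ge2$ and $\omega>0$. There are probability measures $\nu_0,\nu_1$ on $[\bar\xi-\omega,\bar\xi+\omega]$ such that, for every $\phi\in C^r$ and some $\zeta$ in this interval,*

$$\int\phi\,d(\nu_1-\nu_0)=4(-\omega/2)^r\,\phi^{(r)}(\zeta)/r!.\tag{3.2}$$

*In particular their moments agree up to order $r-1$. If $\bar\xi/\omega=\cosh\tau'$ with $\tau'>0$, then*

$$\int\xi^{-1}\,d(\nu_1-\nu_0)\ge(4/\omega)\,e^{-(r+1)\tau'}.\tag{3.3}$$

**Proof:** Consider the divided difference at the nodes $s_i=\bar\xi+\omega\cos(i\pi/r)$, $0\le i\le r$. Its weights sum to zero and have signs $(-1)^i$. The Chebyshev polynomial $T_r((\xi-\bar\xi)/\omega)$ equals $(-1)^i$ at $s_i$. So the absolute weights sum to its leading coefficient, $2^{r-1}\omega^{-r}$.

Multiply the weights by $4(-\omega/2)^r$. The positive and negative parts are then probability measures $\nu_1$ and $\nu_0$, and (3.2) is the mean value theorem for divided differences.

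The left side of (3.3) equals $4(\omega/2)^r/\prod_is_i$. The monic polynomial with zeros $-\cos(i\pi/r)$ is $2^{-r}(T_{r+1}-T_{r-1})$. Evaluating it at $\cosh\tau'$ gives $\prod_is_i\le\omega(\omega/2)^re^{(r+1)\tau'}$. ■

**Theorem 3.1** *If $q\ge3$, then $R_n(\mathcal P_{a,b})\ge c\,\delta_n$. This holds even if the output support is known to be $D_0$.*

**Proof:** In Example 2.1 take $h^q=e^{-u}/n$. Put $r=\lceil k_0\rceil+r_0$, where $r_0$ is a fixed integer larger than $1+\log(4b)/(q\tau)$. Apply Lemma 3.1 on $[a+1/L,\,b-1/L]$, so that $\tau'=\tau+O(1/L)$. Under prior $i$, let $\xi_1,\dots,\xi_K$ be i.i.d. with law $\nu_i$.

The measure $Q_\xi$ has output density $\xi_j$ on $\Delta_j$ and $f_0$ on the rest of $D_0$. Firms of type 1 have the constant density $g=a/2$ on $D_0$, and the others are of type 0. Since $\|Q_\xi\|=1+O(h)$ and $h=o(1/L)$, the law $P_\xi=Q_\xi/\|Q_\xi\|$ belongs to $\mathcal P_{a,b}$.

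*(i) Separation.* The share of type 1 above $y$ is $t(y)=gV(y)/S(y)\in[g/b,1]$. It equals $g/\xi_j$ on $\Delta_j$. Hence

$$J(Q_\xi)=|\Delta|\sum_j\big[\xi_jA_0(0)+B_{\rm in}(g/\xi_j)\big]+\int_{D_0\setminus\bigcup_j\Delta_j}B_{\rm out}(t(y))\,dy,\tag{3.4}$$

where

$$B_{\rm in}(t)=g\Big[\frac{A_0(t)-A_0(0)}t+A_1(t)-A_0(t)\Big],\qquad B_{\rm out}=(f_0-g)A_0+gA_1.$$

By (2.2), both polynomials have degree $m$ and a leading coefficient of sign $(-1)^m$.

The integral in (3.4) involves all cells at once, and we must show that it cannot cancel the sum. As a function of $\xi_j$, we have $S(y)=d_0+d_1\xi_j$ with $d_0,d_1\ge0$. For $B(t)=\sum_l\beta_lt^l$ this gives

$$(-1)^r\frac{\partial^rB(t(y))}{\partial\xi_j^r}=\Big(\frac{d_1}{S(y)}\Big)^r\sum_{l=1}^m\beta_l\;l(l+1)\cdots(l+r-1)\;t(y)^l.$$

For $l<m$, the rising factorial is at most $(m-1)/(m+r-1)$ times the one for $l=m$. Also $t(y)\ge g/b$ and $r\to\infty$. So, for both polynomials and uniformly in $y$ and $\xi$, the last sum has sign $(-1)^m$ and modulus at least $c\,r!$.

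All contributions to the $r$th derivative of (3.4) therefore have the same sign. Keeping only that of $\Delta_j$, where $d_1/S=1/\xi_j$, we get

$$(-1)^{m+r}\frac{\partial^rJ(Q_\xi)}{\partial\xi_j^r}\ge c_1|\Delta|\,r!\,\xi_j^{-r-1}$$

for a constant $c_1>0$.

Apply (3.2) to the function $\xi_j\mapsto(-1)^mJ(Q_\xi)-c_1|\Delta|/\xi_j$, and then use (3.3). Whatever the other coordinates are, changing the law of $\xi_j$ from $\nu_0$ to $\nu_1$ raises the mean of $(-1)^mJ$ by at least $c|\Delta|e^{-\tau k_0}$. Changing the $K$ coordinates in turn gives

$$|E_1J-E_0J|\ge c\,h\,e^{-\tau k_0}=c\,\delta_n.\tag{3.5}$$

*(ii) Concentration.* By Lemma 2.3, changing one $\xi_j$ moves $J(Q_\xi)$ and $\|Q_\xi\|$ by at most $Ch^qL^q$. By the Efron–Stein inequality, their standard deviations under either prior are $O(h^{(q+1)/2}L^q)=o(\delta_n)$. The mean of $\|Q_\xi\|$ is the same under both priors. So $\mu(P_\xi)$ lies within $o_P(\delta_n)$ of two values that are at least $c\delta_n$ apart.

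*(iii) Indistinguishability.* First observe a Poisson process with intensity $2nQ_\xi$. The numbers of type 0 firms in the cells are sufficient for $\xi$. They are independent Poisson variables with means

$$\lambda_j=2n|\Delta|(\xi_j-g)\le\Lambda:=2be^{-u}.$$

Expand $e^{-\lambda}\lambda^i/i!$ in powers of $\lambda$. The terms of degree below $r$ have equal means under the two priors. The two mixture laws of one count are therefore at distance at most $\sum_{l\ge r}(2\Lambda)^l/l!\le(2\Lambda)^r$. For all cells together the distance is at most

$$K(2\Lambda)^r\le C\exp\{(1-1/q)(L+u)-ru+r\log(4b)\}.$$

This tends to zero by (3.1) and the choice of $r_0$.

With probability tending to one, uniformly in $\xi$, the process has at least $n$ points. On that event, $n$ of them chosen at random are i.i.d. from $P_\xi$. So the distance between the two mixture laws of an $n$-sample also tends to zero. ■

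**Remark 3.1** Discrete inputs are not essential. Give the two types input laws $F_0,F_1$, and let $A_i(t)$ be the mean score of type $i$. It is a polynomial of degree at most $m$, whose coefficients are weakly continuous in $(F_0,F_1)$. The signs used above therefore persist for suitable smooth positive densities on $[1,M]^p$. The theorem thus holds with a known support $[1,M]^p\times D_0$ and a joint density bounded away from zero and infinity on it.

### 3.2 An estimator that nearly attains the bound

**Theorem 3.2** *For every $q\ge1$ there is an estimator $\hat\mu$, which uses $a$ and $b$ but not $D$, such that*

$$\sup_{P\in\mathcal P_{a,b}}E|\hat\mu-\mu|\le Cn^{-1/2}+L^C\delta_n.$$

*Hence $R_n(\mathcal P_{a,b})\le Cn^{-1/2}$ for $q\le2$, and $c\delta_n\le R_n(\mathcal P_{a,b})\le L^C\delta_n$ for $q\ge3$.*

The estimator reweights the firms that have a few comparators, so that they stand in for those that have fewer than $m$. Since $\delta_{\lfloor n/3\rfloor}\asymp\delta_n$, we may suppose that three independent samples of size $n$ are available.

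**The support.** Let $\hat D\subset D$ be the smallest convex free disposal set containing the outputs of the first sample. Let $Q$ be the restriction of $P$ to $\{Y\in\hat D\}$. In the rest of this section, $V$ and $S$ refer to $\hat D$ and $Q$. Thus $V$ is known and $S/V\in[a,b]$.

Put $v_0=e^{-2u}/n$ and $v_1=L^2/n$. For $q=1$ put $v_0=v_1$ instead, so that no polynomial is needed. We split $\hat D$ into an outer zone $\{V\le v_0\}$, a middle zone $\{v_0<V\le v_1\}$ and an inner zone $\{V>v_1\}$.

**The polynomials.** For $k\ge1$ define

$$W_k(\xi)=\frac{T_k\big((a+b-2\xi)/(b-a)\big)}{\cosh k\tau}=\prod_{i=1}^k(1-\xi/\zeta_i),\qquad\zeta_i\in[a,b].$$

Let $G_k$ be the Taylor polynomial of degree $m-1$ of $1/W_k$ at zero. Its $j$th coefficient lies in $[0,(k/a)^j]$. Consequently

$$1-W_kG_k=\sum_{j=m}^{k+m-1}c_{k,j}\,\xi^j,\qquad\sum_j|c_{k,j}|\le C^k,\qquad\sup_{[a,b]}|W_kG_k|\le Ck^{m-1}e^{-k\tau}.\tag{3.6}$$

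The degree depends on the volume of the comparison set. In the middle zone put

$$d(y)=\max\{0,-\log(nV(y))\}\in[0,2u],\qquad k(y)=\max\Big\{1,\Big\lfloor\frac{2u-d(y)}{q\tau}-C_0\log L\Big\rfloor\Big\},\tag{3.7}$$

where $C_0=2+12/(q\tau)$.

**The estimator.** Let $N=N(y)$ be the number of firms in the second sample whose outputs lie in $\hat D$ and are at least $y$. Let $U(x,y)$ be the average of $H(x;\cdot)$ over all $m$-subsets of these firms, with $U=0$ if $N<m$. Write $(N)_j=N(N-1)\cdots(N-j+1)$.

Set $w_y=0$ in the outer zone and outside $\hat D$, and $w_y=1$ in the inner zone. In the middle zone set

$$w_y(N)=\sum_jc_{k(y),j}\,\frac{(N)_j}{(n)_j\,V(y)^j}.\tag{3.8}$$

The estimator $\hat\mu$ is the average of $\tilde\theta(x,y)=w_y(N(y))\,U(x,y)$ over the third sample.

**Proof of Theorem 3.2:**

*(i) The support.* The convex hull of $i$ uniform points in any convex body of $\mathbb R^q$ misses an expected fraction at most $C(i+1)^{-2/(q+1)}$ of its volume, with $C$ depending only on $q$ (see Brunel, 2013; the case $q=1$ is elementary).

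The law of $Y$ is a mixture that gives weight $a|D|\ge a/b$ to the uniform law on $D$. Hence $E|D\setminus\hat D|\le Cn^{-2/(q+1)}$. Lemma 2.3, with $\varepsilon=\max\{\|P-Q\|,1/n\}$, gives

$$E|J(Q)-\mu|\le CL^qn^{-2/(q+1)}.$$

This is negligible, because $2/(q+1)>\min\{1/2,1/q\}$. From now on we condition on the first sample.

*(ii) Bias.* The count $N$ is binomial $(n,S(y))$, so $E(N)_j=(n)_jS^j$. Given any value $N\ge m$, the mean of $U$ is $\theta_Q$.

The outer zone contributes at most $Cv_0^{1/q}\le L^C\delta_n$ to the bias, by Lemma 2.1. In the inner zone $nS\ge aL^2$, so $\mathrm{Prob}(N<m)\le C/n$ and the contribution is at most $C/n$.

In the middle zone $E\tilde\theta=\theta_Q\,[1-(W_kG_k)(S/V)]$. By (3.6) and (3.7), the bias at $(x,y)$ is at most $L^Ce^{-(2u-d(y))/q}$. Lemma 2.1 gives, for every integer $i\ge0$,

$$Q(V\le v_1,\ i\le d<i+1)\le L^Cn^{-1/q}e^{-i/q}.\tag{3.9}$$

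Each of these at most $2u+1$ layers thus contributes at most $L^C\delta_n$. Altogether,

$$|E\hat\mu-J(Q)|\le L^C\delta_n+C/n.$$

*(iii) A variance inequality.* Let $\bar w_y$ be (3.8) with $|c_{k,j}|$ in place of $c_{k,j}$. It is nondecreasing in $N$. We claim that

$$\mathrm{Var}\,\hat\mu\le\frac Cn+C\int_{v_0<V\le v_1}\Big(\frac1n+L^qV\Big)\,E\big[(1+N)\bar w_y(N)^2\big]\,dQ.\tag{3.10}$$

Put $F=\int\tilde\theta\,dQ$. Then $\mathrm{Var}\,\hat\mu\le n^{-1}E\int\tilde\theta^2dQ+\mathrm{Var}\,F$, and the first term obeys (3.10).

Let $F_i$ be $F$ computed without firm $i$ of the second sample, keeping the same functions $w_y$. The Efron–Stein inequality gives $\mathrm{Var}\,F\le\sum_iE(F-F_i)^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). The deletion matters only if $Y_i\in\hat D$, and then only at points $y\le Y_i$.

In the middle zone, $\tilde\theta$ changes by at most $2M\bar w_y(N)$. By the Cauchy–Schwarz inequality with weights $1/V$ and $V$, and by Lemma 2.2, the square of the resulting change in $F$ is at most

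$$CL^q\int_{v_0<V\le v_1}\mathbb I(y\le Y_i\in\hat D)\,V\,\bar w_y(N)^2\,dQ.$$

Summing over $i$ replaces the indicator by $N$, as required.

In the inner zone, $\tilde\theta$ changes by at most $mM/N$. Given $Y_i=z\in\hat D$ and $y\le z$, the count $N-1$ is binomial $(n-1,S)$, so $EN^{-2}\le2/(nS)^2$. Use Minkowski's inequality and Lemma 2.2 with $t=V(z)\le V(y)$. The conditional mean square change in $F$ is then at most $Cn^{-2}\ell(V(z))^{2q}$. By Lemma 2.1, $\int\ell(V)^{2q}dQ\le C$. The sum over $i$ is at most $C/n$, which proves (3.10).

*(iv) The size of the weights.* Let $y$ be in the middle zone, and let $N'$ be binomial $(n-j,S)$. Then

$$E[(1+N)(N)_j^2]\le E[(N)_j(1+N)^{j+1}]=(n)_jS^j\,E(1+j+N')^{j+1}.\tag{3.11}$$

Here $nS\le bL^2$ and $j+1\le L$. The inequality $x^i\le i!\,L^{2i}e^{x/L^2}$ bounds the last expectation by $CL^{3(j+1)}$. Moreover $S^j/((n)_jV^{2j})\le(2be^{d})^j$. With (3.6) and Minkowski's inequality, we obtain

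$$E[(1+N)\bar w_y(N)^2]\le(CL^3e^{d})^{k+m}=:\Gamma(y),$$

where $d=d(y)$ and $k=k(y)\le2u/(q\tau)$. Thus

$$\log\Gamma\le kd+\frac{6u}{q\tau}\log L+O(u).$$

Recall that $u^2/(q\tau)=(1-1/q)L$. There are three cases.

- If $k=1$, then $kd\le2u$.
- If $k>1$ and $d<u/2$, then $kd\le d(2u-d)/(q\tau)\le\frac34(1-1/q)L$.
- If $k>1$ and $d\ge u/2$, then $kd\le(1-1/q)L-\frac12C_0u\log L$.

By the choice of $C_0$, in every case $\Gamma\le n^{1-1/q}e^{-4u}$ for large $n$. The middle zone has mass at most $Cv_1^{1/q}$, so (3.10) gives

$$\mathrm{Var}\,\hat\mu\le C/n+L^Cn^{-2/q}e^{-4u}\le C/n+L^C\delta_n^2.$$

For $q=1$ the middle zone is empty and the variance is at most $C/n$. Together with (i) and (ii), this proves the theorem. ■

## 4 Illustration: the Empirical Scores

We now turn to the scores $\hat\theta_i=\hat\theta_{m,n}(X_i,Y_i)$ used in practice, and to their average $\bar\theta_n$. Write $\theta_i=\theta_m(X_i,Y_i)$.

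**Theorem 4.1** *Let $q\ge3$.*

*(i) Over either $\mathcal P_b$ or $\mathcal P_{a,b}$, the minimax value of $n^{-1}\sum_iE|\tilde\theta_i-\theta_i|$ is of exact order $n^{-1/q}$. The scores $\hat\theta_i$ attain this order.*

*(ii) $R_n(\mathcal P_b)\asymp n^{-1/q}$, and $\bar\theta_n$ attains this order.*

**Proof:** Condition on $(X_i,Y_i)$, and let $N$ be the number of other firms with outputs at least $Y_i$. For $N\ge m$, the score $\hat\theta_i$ is within $C/(N+1)$ of the U-statistic based on these firms. That statistic has mean $\theta_i$ and variance at most $mM^2/N$.

So for every $N$ the conditional mean squared error is at most $C/(N+1)$. Since $E(N+1)^{-1}\le\min\{1,1/(nS(Y_i))\}$, Lemma 2.1 with $\gamma=1/2$ gives both upper bounds.

For the lower bounds, use Example 2.1 with $h=n^{-1/q}$ and uniform outputs on $D_0$. With probability at least $cn^{-1/q}$, firm $i$ lies in a cell that contains no other firm.

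(i) In each cell, independently, let the probability of type 1 be $1/4$ or $3/4$ with equal chances. Let it be $1/2$ outside the cells. If firm $i$ is alone in its cell, both values have posterior probability at least $1/4$. By (2.2), they give values of $\theta_i$ that differ by a constant. The Bayes risk is therefore at least $cn^{-1/q}$.

(ii) Let all firms in $D_0$ be of type 0. For $i=0,1$, form $P_i$ by mixing in, with weight $1/(4n)$, firms of type $i$ with outputs uniform on $[\sigma',1]^q$. Both laws are in $\mathcal P_b$, and the two laws of the sample are at distance at most $1/4$.

Under $P_0$ all scores equal one. Under $P_1$ no score exceeds one. The added firms then make up a share at least $c$ of every comparison set in the cells, so the scores there are at most $1-c$. Hence $\mu(P_0)-\mu(P_1)\ge cn^{-1/q}$, and the two-point bound applies. ■

Over $\mathcal P_{a,b}$, the average $\bar\theta_n$ is not optimal. It already fails at one very simple law.

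**Theorem 4.2** *Let $q\ge2$. In Example 2.1, let $Y$ be uniform on $D_0$, and let the two types be equally likely and independent of $Y$. Then $|E\bar\theta_n-\mu|\ge cn^{-1/q}$.*

**Proof:** Let $N\ge1$ now count the firms with outputs at least $Y_i$, including firm $i$. Let $Z$ be the share of type 0 among them. Then

$$\hat\theta_i-\theta_i=(\rho-1)(Z^m-2^{-m})/X_i^1.$$

Condition on $N$, and let $E'$ denote expectation after reweighting in proportion to $1/X_i^1$. Under $E'$, firm $i$ is of type 0 with probability $\beta=1/(1+\rho)\in[1/3,1/2)$. The other types remain independent and equally likely. Hence

$$E'Z=\frac12-\frac{1/2-\beta}N,\qquad E'Z^2=\frac14+\frac{\beta-1/4}N.$$

For $m=1$ the conditional bias is at most $-c/N$. For $m\ge2$ it is at least $c/N$, because $E'Z^m\ge(E'Z^2)^{m/2}$. Finally, $\mathrm{Prob}(N=1)\ge cn^{-1/q}$, as in the preceding proof. ■

For $q\ge3$, the maximal risk of $\bar\theta_n$ over $\mathcal P_{a,b}$ therefore exceeds the minimax risk by more than any power of $\log n$. For $q=2$, its bias is not negligible on the scale $n^{-1/2}$. The bias of $\hat\mu$ is negligible on that scale, by steps (i) and (ii) of the proof of Theorem 3.2.

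## 5 Extensions

### 5.1 A known output distribution

Let $\mathcal P(f)$ be the class of laws with a given output density $f$. The order $m$ now enters the exponent.

**Theorem 5.1** *Let $q\ge3$ and $\gamma=(m+1)/(mq+1)$. If $f$ satisfies Assumptions 2.1 and 2.2, with $D$ convex or not, then $R_n(\mathcal P(f))\le Cn^{-\gamma}$. If $f$ is uniform on $D_0$, then $R_n(\mathcal P(f))\asymp n^{-\gamma}$.*

**Proof:** Use the estimator of Section 3.2 with $\hat D=D$ and $v_0=n^{-q\gamma}$. In the middle zone take

$$w_y(N)=\bar w_y(N)=\frac{(N)_m}{(n)_mS(y)^m}.$$

That zone now contributes no bias, so the total bias is at most $Cv_0^{1/q}+C/n\le Cn^{-\gamma}$.

Inequality (3.10) still applies. By (3.11), $E[(1+N)w_y^2]\le C[(nV)^{-m}+L^2]$. Lemma 2.1 then gives

$$\mathrm{Var}\,\hat\mu\le\frac Cn\Big[1+v_0^{1/q}(nv_0)^{-m}+L^Cn^{-1/q}(nv_0)^{1-m}\Big].$$

Here $nv_0=n^{-(q-1)/(mq+1)}$. The ratio of the third term to the second is $L^C(nv_0)^{1-1/q}$, which tends to zero. The second term equals $n^{1-2\gamma}$, which is at least one. So the variance is at most $Cn^{-2\gamma}$.

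The lower bound is the case $s=0$, $r=m+1$ of the next theorem. ■

### 5.2 Smooth technologies

No fixed amount of smoothness removes the dependence on $q$. For $s>0$, let $\mathcal H_s$ be the class of laws with $Y$ uniform on $D_0$ such that, for every Borel set $B$, the function $y\mapsto\mathrm{Prob}(X\in B\mid Y=y)$ has Hölder norm of order $s$ at most 2. In $\mathcal H_0$ only the uniform output law is imposed.

**Theorem 5.2** *Let $q\ge3$ and $s\ge0$. For each integer $r$ with $2\le r\le m+1$,*

$$R_n(\mathcal H_s)\ge c\,n^{-\min\{1/2,\gamma_r\}},\qquad\gamma_r=\frac{r(1+rs)}{(r-1)q+1+2rs}.$$

*In particular, by the case $r=2$, the rate $n^{-1/2}$ is unattainable whenever $q>3+4s$.*

**Proof:** In Example 2.1, let $\alpha(y)$ be the probability of type 1 given $Y=y$. Let $t(y)$ be the average of $\alpha$ over $D_0\cap\{y'\ge y\}$. Then

$$\mu=f_0\int_{D_0}[1+(\rho-1)\alpha(y)]\,A_0(t(y))\,dy.$$

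For constant $\alpha$ this is a nonconstant polynomial in $\alpha$. Two suitable constants at distance $cn^{-1/2}$ therefore give the bound $cn^{-1/2}$.

We may now assume $\gamma_r<1/2$. This is equivalent to $2r(r-1)s<(r-1)(q-2)-1$, and so implies

$$2rs<q-2.\tag{5.1}$$

Take a smooth nonzero function $0\le\psi\le1$ supported inside the unit simplex, and put $\psi_j(y)=\psi((y-z_j)/h)$. Define

$$\alpha=\tfrac12+\eta\sum_j\xi_j\psi_j,\qquad\eta=c_1h^s,\qquad h=c_2\,n^{-r/((r-1)q+1+2rs)}.$$

Here the $\xi_j$ are i.i.d. from one of the two measures of Lemma 3.1 on $[-1,1]$. For small $c_1\le1/4$ these laws belong to $\mathcal H_s$. By (5.1), $nh^q$ is bounded.

*(i) Separation.* Let $\chi_j(y)\ge0$ be the average of $\psi_j$ over $D_0\cap\{y'\ge y\}$. Then

$$\frac{\partial^r\mu}{\partial\xi_j^r}=f_0\eta^r\int\Big\{[1+(\rho-1)\alpha]A_0^{(r)}(t)\,\chi_j^r+r(\rho-1)A_0^{(r-1)}(t)\,\psi_j\chi_j^{r-1}\Big\}\,dy.$$

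By scaling, $\int_{\Delta_j}\chi_j^r$ and $\int\psi_j\chi_j^{r-1}$ are fixed positive multiples of $h^q$. Also $t\in[1/4,3/4]$.

If $r=m+1$, the first term vanishes and $A_0^{(m)}$ is a nonzero constant. If $r\le m$, the first term has constant sign, and its integral has modulus at least $c(\rho-1)h^q$. The integral of the second has modulus at most $C(\rho-1)^2h^q$. These constants do not depend on $\rho$, which we fix close enough to one.

In both cases the derivative has constant sign and modulus at least $c\eta^rh^q$. Applying (3.2) to one coordinate at a time gives

$$|E_1\mu-E_0\mu|\ge ch\eta^r\asymp n^{-\gamma_r}.$$

*(ii) Concentration.* As in Theorem 3.1, the prior standard deviation of $\mu$ is $O(\eta h^{(q+1)/2}L^q)$. By (5.1), this is $o(h\eta^r)$.

*(iii) Indistinguishability.* Condition on the outputs, whose law is the same under both priors. The cells are then independent.

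In a cell with $N$ firms, a configuration of types has probability $2^{-N}\prod_i(1\pm2\eta\xi_j\psi_j(Y_i))\ge4^{-N}$. Since moments below order $r$ agree, its two prior means differ by at most $2(2\eta)^r\,\mathbb I(N\ge r)$. The $\chi^2$ divergence for the cell is therefore at most $C\eta^{2r}8^N(N)_r$.

The expectation of this bound is at most $C\eta^{2r}(nh^q)^r$, because $nh^q$ is bounded. So the Kullback divergence between the two mixtures is at most $CK(\eta^2nh^q)^r$. This is below $1/2$ for small $c_2$, and Pinsker's inequality completes the proof. ■

## 6 Conclusions

The $\sqrt n$ rate of the order-m estimator is a pointwise property. Over $\mathcal P_{a,b}$, it can be extended to mean efficiency exactly when there are at most two outputs. With more outputs, the best exponent is $1/q$ for every fixed $m$ and $p$. The largest possible gain over the usual average is a factor $e^{\kappa\sqrt{\log n}}$, up to a power of $\log n$.

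We have not determined that power. For $q\ge3$ and unknown free disposal supports that need not be convex, our results only place the risk between $c\delta_n$ and $Cn^{-1/q}$. We do not claim that Theorem 5.2 is sharp for $s>0$. Finally, the estimator of Section 3.2 is tuned for the asymptotic argument, and we make no claim about its behavior in samples of ordinary size.

## Appendix

### A The Output-Oriented Case

Let outputs lie in $[1,M]^q$ and inputs in $[0,1]^p$. The output score of order $m$ is the mean of $\max_i\min_jY_i^j/y^j$ given $X_1\le x,\dots,X_m\le x$. Impose on $\mathbf 1-X$ the assumptions made above on $Y$.

The proof of Theorem 3.2 uses only that the kernel is symmetric and takes values in $[0,M]$, so it is unchanged.

For Theorem 3.1, let type 1 produce $\mathbf 1$ and type 0 produce $\rho\mathbf 1$. Then $A_1(t)=\rho-(\rho-1)t^m$ and $A_0=A_1/\rho$. Both $B_{\rm in}$ and $B_{\rm out}$ have degree $m$ and a negative leading coefficient, so the proof applies with $-1$ in place of $(-1)^m$.

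Both theorems therefore hold for the mean output score, with $p$ in place of $q$.

## References

[1] Aronow, P.M. and P. Lopatto (2026), Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[2] Boucheron, S., Lugosi, G. and P. Massart (2013), *Concentration Inequalities*, Oxford University Press.

[3] Brunel, V.-E. (2013), A universal deviation inequality for random polytopes, arXiv:1311.2902.

[4] Cai, T.T. and M.G. Low (2011), Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Annals of Statistics*, 39, 1012–1041.

[5] Cazals, C., Florens, J.-P. and L. Simar (2002), Nonparametric frontier estimation: a robust approach, *Journal of Econometrics*, 106, 1–25.

[6] Daouia, A., Florens, J.-P. and L. Simar (2012), Regularization of nonparametric frontier estimators, *Journal of Econometrics*, 168, 285–299.

[7] Daraio, C. and L. Simar (2007), *Advanced Robust and Nonparametric Methods in Efficiency Analysis*, Springer.

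[8] Farrell, M.J. (1957), The measurement of productive efficiency, *Journal of the Royal Statistical Society, Series A*, 120, 253–281.

[9] Florens, J.-P. and L. Simar (2005), Parametric approximations of nonparametric frontiers, *Journal of Econometrics*, 124, 91–116.

[10] Hwang, H.-K. and T.-H. Tsai (2010), Multivariate records based on dominance, *Electronic Journal of Probability*, 15, 1863–1892.

[11] Kneip, A., Simar, L. and P.W. Wilson (2015), When bias kills the variance: central limit theorems for DEA and FDH efficiency scores, *Econometric Theory*, 31, 394–422.

[12] Lepski, O., Nemirovski, A. and V. Spokoiny (1999), On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, 113, 221–253.

[13] Park, B.U., Simar, L. and C. Weiner (2000), The FDH estimator for productivity efficiency scores: asymptotic properties, *Econometric Theory*, 16, 855–877.

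[14] Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer.

[15] Wu, Y. and P. Yang (2019), Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *Annals of Statistics*, 47, 857–883.
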